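# Convergence at infinity of a proximal algorithm for semialgebraic fractional programming: quadratic growth of the denominator is the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal-gradient-subgradient algorithm with backtracked extrapolation (PGSA_BE) of Li, Shen, Zhang and Zhou for minimizing $(f+h)/g$, where $f,g$ are convex and $h$ has a Lipschitz gradient. Their convergence theorem requires level boundedness, local Lipschitz continuity of $f$, and smoothness of $g$ or calmness of its conjugate. We drop these requirements and keep their standing assumptions. Let $f,g,h$ be semialgebraic. Suppose that $g(x)=o(\|x\|^2)$, or that $g(x)=O(\|x\|^2)$ and the extrapolation parameters converge at a polynomial rate. We prove that every generated sequence either converges to a critical point with finite length, or tends to infinity while its directions converge with finite length. In the second case the objective gap is asymptotic to a constant multiple of a negative power of $\|x^k\|$. Both thresholds are sharp. For a denominator of quadratic growth, the directions can oscillate even when the extrapolation parameters converge. For each $p>2$, they can oscillate without extrapolation for a denominator of growth $O(\|x\|^p)$.

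**MSC:** 90C26, 90C32, 65K05, 14P10

**Keywords:** Fractional programming; Proximal algorithm; Backtracked extrapolation; Unbounded iterates; Gradient conjecture at infinity

## 1. Introduction

This paper concerns the fractional program

$$\min\Big\{\frac{f(x)+h(x)}{g(x)}:\ x\in\mathbb R^n,\ g(x)\neq0\Big\}\tag{1.1}$$

under the standing assumptions of Li, Shen, Zhang and Zhou [14], which are in force throughout.

**Assumption 1.**

- (a) $f$ is proper, lower semicontinuous, convex, and continuous on $\operatorname{dom}f$.
- (b) $g:\mathbb R^n\to\mathbb R$ is convex and is nonnegative on $\operatorname{dom}f$.
- (c) $h$ is differentiable and $\nabla h$ is $L$-Lipschitz, with $L>0$.
- (d) $N:=f+h$ is nonnegative on $\operatorname{dom}f$ and has no common zero with $g$.

Put $F=N/g$ on $\{x\in\operatorname{dom}f:g(x)\ne0\}$ and $F=+\infty$ elsewhere. A point $x\in\operatorname{dom}F$ is *critical* if $0\in\partial f(x)+\nabla h(x)-F(x)\partial g(x)$.

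**Example 1** (Sparse recovery without box constraints). For $b\ne0$ and $\varsigma>0$, consider

$$\min_{x\neq0}\ \frac{\varsigma\|x\|_1+\frac12\|Ax-b\|^2}{g(x)},\tag{1.2}$$

where $g$ is the Euclidean norm or the largest-$K$ norm. These are the two models of [14] with the box removed. If $\ker A\neq\{0\}$, the objective is not level-bounded. The iterates can then be unbounded even when a global minimizer exists (Section 5.1).

The algorithm PGSA_BE of [14] adds extrapolation, with parameters $\beta_k$, to the method of Zhang and Li [20]. Theorems 4.4 and 4.9 of [14] give convergence of the whole sequence under four further conditions:

- $F$ is level-bounded;
- $f$ is locally Lipschitz on its domain;
- $g$ has a locally Lipschitz gradient, or $g^*$ is calm on its domain;
- a merit function has the Kurdyka–Łojasiewicz (KL) property.

Related work treats other extrapolations [5], full splitting [6], block updates [21] and inexact variable-metric steps [18]. The whole-sequence results for (1.1) that we know concern bounded iterates. Zeng, Yu and Pong [19] characterize when an $L_1/L_2$ model has unbounded minimizing sequences, but their convergence result for that model also assumes boundedness.

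For gradient flows, more is known. Kurdyka, Mostowski and Parusiński [13] proved Thom's conjecture that the secants of an analytic gradient trajectory converge at its limit point. Grandjean [9] proved the version at infinity for $C^2$ semialgebraic functions. Do, Jentzen and Kuckuck [7] recently obtained finite spherical length for all definable $C^1$ potentials. Ji and Telgarsky [11] treated flows of homogeneous networks. These theorems concern continuous time. Without tameness, even the proximal point method can fail to converge in direction [17].

We determine how fast the denominator may grow if unbounded PGSA_BE sequences are to converge in direction. Consider the following two conditions, as $\|x\|\to\infty$ and $k\to\infty$.

- **(A)** $g(x)=o(\|x\|^2)$. The parameters $\beta_k$ are any that the algorithm admits.
- **(B)** $g(x)=O(\|x\|^2)$, and $\beta_k=\hat\beta+O(k^{-\delta})$ for some $\hat\beta$ and some $\delta>0$.

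Our main result, Theorem 4.7, assumes semialgebraic $f,g,h$ and either (A) or (B). It shows that $\{x^k\}$ either converges to a critical point with finite length, or tends to infinity while $x^k/\|x^k\|$ converges with finite length. Section 5 shows that the conditions are sharp. For semialgebraic data the picture is as follows.

| Growth of $g$ | Does every unbounded sequence converge in direction? |
|---|---|
| $o(\Vert x\Vert^2)$ | Yes, for all admissible $\beta_k$ |
| $O(\Vert x\Vert^2)$ | Yes if $\beta_k$ converges at a polynomial rate; not always if $\beta_k$ merely converges |
| $O(\Vert x\Vert^p)$, any fixed $p>2$ | Not always, even for $\beta_k\equiv0$ |

Condition (A) covers (1.2), including the restarted FISTA parameters used in [14]. For (1.2) we also obtain the rate of escape and identify the limit direction as a critical point of a recession problem (Corollary 4.8).

The finite set of characteristic exponents and the rescaled control function in our proof are adapted from [13, 9]. The proof of Lemma 4.6 follows Kurdyka's method [12], and the use of $g^*$ comes from [15, 14]. The new ingredient is a descent inequality in a frame that moves outward with the iterates. Its radius is built from $h$, $g$, the step size and the limiting extrapolation parameter. At quadratic growth, the shape of its spheres depends on that parameter, which explains the middle row of the table.

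Section 2 collects preliminaries, and Section 3 gives estimates for one step of the algorithm. Section 4 proves the convergence theorems. Section 5 contains the examples, and Section 6 concludes.

## 2. Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the step and of the iteration index. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Along a fixed curve, the symbols $O$ and $o$ may depend on the curve.

### 2.1. Kurdyka–Łojasiewicz property

We use the KL property of [1] in the following uniform version [4, Lemma 6]. Proper lower semicontinuous semialgebraic functions have the KL property [1].

**Lemma 2.1.** *Let $Q$ be proper and lower semicontinuous. Suppose that $Q$ equals $c$ on a compact set $\Upsilon$ and has the KL property at each point of $\Upsilon$. Then there are $\epsilon_0>0$ and a continuous concave $\varphi:[0,\epsilon_0)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ continuous on $(0,\epsilon_0)$, such that*

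$$\varphi'(Q(P)-c)\operatorname{dist}(0,\partial Q(P))\ge1$$

*whenever $\operatorname{dist}(P,\Upsilon)<\epsilon_0$ and $c<Q(P)<c+\epsilon_0$.*

### 2.2. Semialgebraic curves

The following facts are standard [3, 8].

- **(S1)** Sets defined by first-order formulas in semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** A semialgebraic function $\phi$ of one variable is $C^1$ off a finite set. Near $0^+$ or $+\infty$, either $\phi$ vanishes identically, or $\phi(t)\sim at^\vartheta$ and $t\phi'(t)=(\vartheta+o(1))\phi(t)$, with $a\neq0$ and $\vartheta\in\mathbb Q$.
- **(S3)** If $\phi(t,r)$ is semialgebraic, the domain of $\phi(\cdot,r)$ splits into finitely many points and intervals on which $\phi(\cdot,r)$ is $C^1$ and monotone. Their number is bounded independently of $r$.

By (S2), a semialgebraic map with $\phi(s)/s\to a$ as $s\to\infty$ satisfies $\phi'(s)\to a$. Consequently,

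$$\phi(s+t)=\phi(s)+ta+o(|t|)\qquad\text{when }t=o(s).\tag{2.1}$$

If $\phi$ is convex and $v\in\partial\phi(x(t))$, then

$$(\phi\circ x)'(t)=\langle v,x'(t)\rangle\tag{2.2}$$

wherever both derivatives exist. Indeed, $\phi(x(\cdot))-\langle v,x(\cdot)\rangle$ is minimal at $t$.

Let $Z$ be a semialgebraic set and let $E:Z\to(0,\infty)$ be semialgebraic. A *terminal curve* in $Z$ is a semialgebraic map $z:(0,t_0)\to Z$ with $E(z(t))=t$. Limits along it are taken as $t\downarrow0$.

**Lemma 2.2.** *Let $\phi:Z\to\mathbb R$ be semialgebraic.*

*(i) If $E(z_j)\to0$ and $\phi(z_j)\to\phi_0\in\mathbb R$ for a sequence in $Z$, then $\phi\to\phi_0$ along some terminal curve.*

*(ii) If $\limsup\phi\le0$ along every terminal curve, then for some $\delta>0$ we have $\phi\le E^\delta$ wherever $E$ is small enough.*

**Proof.** We may assume that $E(Z)$ contains an interval $(0,t_0)$. Otherwise $E$ is bounded away from zero and both claims are vacuous.

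For (i), the function $M(t)=\inf\{|\phi-\phi_0|:E=t\}$ tends to zero by (S2). Select $z(t)$ with $|\phi(z(t))-\phi_0|\le M(t)+t$.

For (ii), put $M(t)=\sup\{\min(\phi,1):E=t\}$ and select $z(t)$ with $\phi(z(t))\ge M(t)-t$. Then $\limsup M\le0$, and (S2) gives $M(t)\le t^\delta$ for small $t$. □

## 3. The algorithm and estimates for one step

Put $\psi(x)=\frac12\|x\|^2-\alpha h(x)$, where $\alpha$ is the step size below. Its gradient is $2$-Lipschitz.

**Algorithm 1** (PGSA_BE [14]). Let $l=0$ if $h$ is convex and $l=L$ otherwise. Choose $x^{-1}=x^0\in\operatorname{dom}F$ and

$$0<\alpha\le1/L,\qquad0<\bar\beta<\sqrt{L/(L+l)},\qquad\beta_k\in[0,\bar\beta],\qquad0<\epsilon<1-\bar\beta^2(1+\alpha l).$$

For $k=0,1,\dots$:

1. Pick $y^{k+1}\in\partial g(x^k)$ and set $x^{k+1}=\operatorname{prox}_{\alpha f}\big(\nabla\psi(x^k+\beta_k(x^k-x^{k-1}))+\alpha F(x^k)y^{k+1}\big)$.
2. If $(1-\epsilon)g(x^{k+1})<(1+\alpha l)\beta_k^2g(x^k)$, recompute $x^{k+1}$ with $\beta_k$ replaced by $0$.

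We use the following results of [14, Lemma 3.2, Proposition 3.3, Theorem 3.4], which need only Assumption 1. All iterates lie in $\operatorname{dom}F$, and $c:=\lim F(x^k)$ exists. Every accumulation point $x^\star$ is critical and satisfies $F(x^\star)=c$.

It is useful to consider all possible steps at once. A *step* is a tuple $z=(x^-,x,x^+,y,\beta)$ with $x,x^+\in\operatorname{dom}F$, $y\in\partial g(x)$ and $\beta\in[0,1]$ such that

$$x^+=\operatorname{prox}_{\alpha f}(\nabla\psi(u)+\alpha\kappa y),\qquad(1+\alpha l)\beta^2g_0\le(1-\epsilon)g_+.\tag{3.1}$$

Here and below,

$$d=x-x^-,\quad d^+=x^+-x,\quad u=x+\beta d,\quad\kappa=F(x),\quad g_0=g(x),\quad g_+=g(x^+).$$

Iteration $k$ gives the step $z_k=(x^{k-1},x^k,x^{k+1},y^{k+1},\beta)$, where $\beta\in\{\beta_k,0\}$ is the value actually used. A subscript $k$ on a function of steps means evaluation at $z_k$.

For a step, the vector $v=(\nabla\psi(u)+\alpha\kappa y-x^+)/\alpha$ lies in $\partial f(x^+)$. Define

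$$w=v+\nabla h(x^+)-\kappa y=\frac{\nabla\psi(u)-\nabla\psi(x^+)}{\alpha},\qquad\eta=g_0+\langle y,d^+\rangle,\qquad R=N(x^+)-\kappa\eta.$$

With $\chi=(1-\epsilon/2)/(2\alpha)$, define the merit function of [14] and its decrease:

$$V(x,x^-)=F(x)+\chi\frac{\|x-x^-\|^2}{g(x)},\qquad\Delta=V(x,x^-)-V(x^+,x).$$

**Lemma 3.1.** *Let $z$ be a step, $\tilde x\in\operatorname{dom}F$, $\tilde y\in\partial g(\tilde x)$ and $\tilde u\in\mathbb R^n$. Put $\tilde\kappa=F(\tilde x)$ and $\tilde\xi=\nabla\psi(\tilde u)-\nabla\psi(u)+\alpha(\tilde\kappa\tilde y-\kappa y)$. Then*

$$\begin{aligned}g_+\big(F(x^+)-\tilde\kappa\big)&\le N(x^+)-N(\tilde x)-\tilde\kappa\langle\tilde y,x^+-\tilde x\rangle\\&\le\frac{(1+\alpha l)\|\tilde x-\tilde u\|^2-\|x^+-\tilde x\|^2-2\langle\tilde\xi,x^+-\tilde x\rangle}{2\alpha}.\end{aligned}$$

**Proof.** The first inequality follows from convexity of $g$ and $\tilde\kappa\ge0$. For the second, add

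$$f(x^+)\le f(\tilde x)+\langle v,x^+-\tilde x\rangle$$

and

$$h(x^+)\le h(\tilde x)+\langle\nabla h(\tilde u),x^+-\tilde x\rangle+\tfrac1{2\alpha}\|x^+-\tilde u\|^2+\tfrac l2\|\tilde x-\tilde u\|^2.$$

Then substitute $\alpha(v+\nabla h(\tilde u)-\tilde\kappa\tilde y)=\tilde u-x^+-\tilde\xi$ and complete the square. □

**Lemma 3.2.** *Every step satisfies*

$$F(x^+)+\frac{\|d^+\|^2}{2\alpha g_+}\le\kappa+(1-\epsilon)\frac{\|d\|^2}{2\alpha g_0},\qquad\Delta\ge\frac{\epsilon}{4\alpha}\Big(\frac{\|d\|^2}{g_0}+\frac{\|d^+\|^2}{g_+}\Big).\tag{3.2}$$

*Moreover, with $\sigma:=\sqrt{g_+\Delta}$,*

$$\|d^+\|+\beta\|d\|+\|w\|\lesssim\sigma,\qquad|R|\lesssim\sigma^2,\qquad0\le\kappa(g_+-\eta)\lesssim\sigma^2.\tag{3.3}$$

**Proof.** Lemma 3.1 with $(\tilde x,\tilde y,\tilde u)=(x,y,u)$ gives

$$g_+(F(x^+)-\kappa)\le R\le\big((1+\alpha l)\beta^2\|d\|^2-\|d^+\|^2\big)/(2\alpha).$$

Together with (3.1), this proves (3.2) and the first bound in (3.3). By (3.2), $|F(x^+)-\kappa|\lesssim\Delta$. Both ends of the last display are therefore $\lesssim\sigma^2$ in absolute value. Finally, $R-g_+(F(x^+)-\kappa)=\kappa(g_+-\eta)$. □

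Thus $V(x^k,x^{k-1})$ decreases to $c\geq0$. We put $E=V(x,x^-)-c$, so that $E_k-E_{k+1}=\Delta_k$. If some $E_k$ vanishes, the sequence is eventually constant. We therefore assume $E_k>0$ for all $k$.

**Lemma 3.3.** *Let $f,g,h$ be semialgebraic. Along a semialgebraic curve of steps, off finitely many points,*

$$\eta\kappa'=\langle w,(x^+)'\rangle-\kappa\langle y',d^+\rangle-R'.\tag{3.4}$$

*Where $\eta>0$, the function $\hat F=N(x^+)/\eta=\kappa+R/\eta$ satisfies*

$$\eta\hat F'=\langle w-(\hat F-\kappa)y,(x^+)'\rangle-\hat F\langle y',d^+\rangle.\tag{3.5}$$

**Proof.** By (2.2), $(N(x^+))'=\langle w+\kappa y,(x^+)'\rangle$ and $\eta'=\langle y,(x^+)'\rangle+\langle y',d^+\rangle$. Differentiate the definitions of $R$ and $\hat F$. □

## 4. Global sequence convergence of PGSA_BE

A sequence either has an accumulation point or tends to infinity. Section 4.1 treats the first case by the usual KL argument [2]. The rest of the section treats the second.

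### 4.1. Sequences with an accumulation point

For $\gamma_0>0$, consider the second merit function of [14]:

$$Q(x,y,x')=\frac{N(x)+\chi\|x-x'\|^2}{\langle x,y\rangle-g^*(y)}\quad\text{if }\langle x,y\rangle-g^*(y)\ge\gamma_0,$$

and $Q=+\infty$ otherwise. It is lower semicontinuous, and it is semialgebraic when $f,g,h$ are.

**Theorem 4.1.** *Let $x^\star$ be an accumulation point of $\{x^k\}$. Suppose that, for some $\gamma_0\in(0,g(x^\star))$, $Q$ has the KL property at each point of $\Upsilon=\{x^\star\}\times\partial g(x^\star)\times\{x^\star\}$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to the critical point $x^\star$.*

**Proof.** The function $Q$ equals $c$ on the compact set $\Upsilon$. Take $\varphi$ from Lemma 2.1.

Consider a large $k$ for which $x^k$ lies in a small fixed ball $\mathcal B$ centered at $x^\star$. We omit the index $k$. The vectors $y$ and $d$ are bounded, so $x^+$ is bounded by (3.1). Hence $\sigma\lesssim\sqrt\Delta$, which is small. By outer semicontinuity of $\partial g$, the point $P=(x^+,y,x)$ is close to $\Upsilon$. Also $\langle x^+,y\rangle-g^*(y)=\eta\in[\gamma_0,g_+]$. It follows that

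$$c+E_{k+1}\le Q(P)=\kappa+\frac{R+\chi\|d^+\|^2}{\eta}=\kappa+O(\Delta).$$

Since $v\in\partial f(x^+)$ and $x\in\partial g^*(y)$, the differentiable function

$$(X,Y,X')\longmapsto\frac{f(x^+)+\langle v,X-x^+\rangle+h(X)+\chi\|X-X'\|^2}{\langle X,Y\rangle-g^*(y)-\langle x,Y-y\rangle}$$

minorizes $Q$ near $P$ and equals $Q$ at $P$. Its gradient at $P$ is

$$\eta^{-1}\big(w+(\kappa-Q(P))y+2\chi d^+,\ -Q(P)d^+,\ -2\chi d^+\big).$$

This vector belongs to $\partial Q(P)$ and has norm $\lesssim\sqrt{\Delta}$.

Lemma 2.1 and monotonicity of $\varphi'$ now give $\varphi'(E_{k+1})\sqrt{\Delta_k}\gtrsim1$. By concavity, $\Delta_{k+1}\le C\sqrt{\Delta_k}\,(\varphi(E_{k+1})-\varphi(E_{k+2}))$. Therefore

$$2\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}+C\big(\varphi(E_{k+1})-\varphi(E_{k+2})\big),\qquad\|x^{k+1}-x^k\|\le C\sqrt{\Delta_k}.$$

If $x^{k_0},\dots,x^j\in\mathcal B$, summation gives

$$\sum_{k=k_0}^j\|x^{k+1}-x^k\|\lesssim\sqrt{\Delta_{k_0}}+\varphi(E_{k_0+1}).$$

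Choose $k_0$ large with $x^{k_0}$ close to $x^\star$. By induction, all later iterates remain in $\mathcal B$, and the sum is finite. □

The same minorant, with any $v\in\partial f(x^\star)$, shows that $\Upsilon\subseteq\operatorname{dom}\partial Q$. Theorem 4.1 therefore contains [14, Theorem 4.9]. It needs neither calmness nor Lipschitz continuity of $f$.

### 4.2. The exponent of an escaping sequence

In Sections 4.2 and 4.3, assume that $f,g,h$ are semialgebraic, that $\|x^k\|\to\infty$, and that (A) or (B) holds. If (A) holds, we work in case (A) and set $\hat\beta=0$.

By convexity, $g$ is Lipschitz with constant $O(r)$ on the ball of radius $r\geq1$. In case (A), the constant is $o(r)$. Define the radius

$$\Psi=(1-\hat\beta)\psi+\alpha cg,\qquad\rho(x)=\sqrt{2\Psi(x)}.$$

On $\operatorname{dom}F$ we have

$$\Psi=(1-\hat\beta)\big(\tfrac12\|\cdot\|^2+\alpha f-\alpha(F-c)g\big)+\alpha\hat\beta cg.$$

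Since $f$ has an affine minorant, $\Psi(x)\asymp\|x\|^2$ when $\|x\|$ is large and $F(x)-c$ is below a small positive constant.

Let $S$ be the semialgebraic set of steps satisfying $\|x\|\ge\bar r$ and $\Delta<E\le\bar E$. Here $\bar r$ is large and $\bar E$ is small. We will decrease $\bar E$ finitely many times. In every case, $z_k\in S$ for large $k$. Write $\rho=\rho(x)$ and $\rho_+=\rho(x^+)$.

On $S$ we have $\sigma^2\lesssim(1+\|x^+\|^2)E$ and $\|x^+\|\le\|x\|+C\sigma$. Thus

$$\begin{gathered}\rho\asymp\rho_+\asymp\|x\|,\qquad\sigma\lesssim\rho\sqrt E,\qquad|\rho_+-\rho|\lesssim\sigma,\qquad\|y\|\lesssim\rho,\\|\kappa-c-E|+|F(x^+)-c-E|\lesssim\Delta\le E.\end{gathered}\tag{4.1}$$

Define the normalized slope

$$m=\frac{\rho\sigma}{g_+E}.$$

Then

$$\frac\Delta E=\frac{m\sigma}\rho,\qquad|g_0-g_+|+|\eta-g_+|\lesssim\rho\sigma=mEg_+.\tag{4.2}$$

**Lemma 4.2.** *There is a finite set $\Lambda$ of positive rationals with the following property. Along each terminal curve in $S$ on which $m$ is bounded, $\rho\to\infty$ and $E\sim a\rho^{-\lambda}$ for some $a>0$ and $\lambda\in\Lambda$. Moreover, after decreasing $\bar E$, we have $m\ge m_0>0$ on $S$.*

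**Proof.** Put

$$q=\frac{\kappa\langle y,d^+\rangle-\langle w,x^+\rangle}{g_+E},$$

so that $|q|\lesssim m$. Consider a terminal curve, with parameter $t=E$, on which $m$ is bounded. By (4.1) and (4.2),

$$\Delta=o(E),\qquad\kappa-c\sim t,\qquad\eta\sim g_+,\qquad R=o(g_+E).$$

By (S2), $\kappa'\to1$ and $tR'=o(g_+E)$.

Also $\rho\sim a_1t^{-\vartheta}$ for some rational $\vartheta\ge0$. Since $x^+/\rho$ and $y/\rho$ are bounded and semialgebraic,

$$t(x^+)'=-\vartheta x^++o(\rho),\qquad ty'=-\vartheta y+o(\rho).$$

Multiplying (3.4) by $t/(g_+E)$ gives $1=\vartheta q+o(1)$. Hence $\vartheta>0$, and $q$ tends to $\lambda=1/\vartheta$. In particular, $m$ cannot tend to zero. Lemma 2.2(i) now gives $m_0$.

Let $\Lambda$ consist of the real numbers $\lambda$ such that

$$\exists M\ \ \forall t>0\ \ \exists z\in S:\qquad E<t,\quad m\le M,\quad|q-\lambda|<t.$$

This set is semialgebraic and contains all the exponents just found. By Lemma 2.2(i), each of its elements is such an exponent. A semialgebraic set of rational numbers is finite. □

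We will use the elementary inequality

$$E_k^\gamma-E_{k+1}^\gamma\ge\gamma E_k^{\gamma-1}\Delta_k\qquad(0<\gamma<1).\tag{4.3}$$

**Lemma 4.3.** *(i) There is $\lambda\in\Lambda$ such that $E_k=\rho_k^{-\lambda+o(1)}$. Moreover, $\liminf m_k<\infty$.*

*(ii) If $g(x^k)\lesssim\rho_k^p$ and $E_k\lesssim\rho_k^{-\lambda'}$, with $p\le2$ and $\lambda'>0$, then $\rho_k\lesssim k^{1/(\lambda'+2-p)}$.*

**Proof.** (i) By (4.1) and (4.2), $\rho_{k+1}/\rho_k\to1$ and

$$\Big|\log\frac{\rho_{k+1}}{\rho_k}\Big|\lesssim\frac{\Delta_k}{m_kE_k}\le\frac1{m_k}\log\frac{E_k}{E_{k+1}}.\tag{4.4}$$

Put $\lambda_k=\log(1/E_k)/\log\rho_k$. Since $m_k\ge m_0$, we have $\liminf\lambda_k>0$.

For positive rationals $\lambda_1<\lambda_2$, allowing $\lambda_2=\infty$, write

$$S[\lambda_1,\lambda_2]=\{z\in S:\rho^{-\lambda_2}\le E\le\rho^{-\lambda_1}\}.$$

If $[\lambda_1,\lambda_2]$ misses $\Lambda$, then $1/m\to0$ along every terminal curve in this set. Lemma 2.2(ii) gives

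$$m\ge E^{-\delta}\quad\text{on }S[\lambda_1,\lambda_2]\text{ for small }E,\tag{4.5}$$

with some $\delta\in(0,1)$.

Suppose that $\lambda_k$ has no limit in $(0,\infty]$. Then for some positive $\lambda'\notin\Lambda$ there are infinitely many $k$ with

$$\rho_k^{\lambda'}E_k\le1<\rho_{k+1}^{\lambda'}E_{k+1}.$$

Along these indices $\rho_k^{\lambda'}E_k\to1$, because $E_{k+1}\le E_k$ and $\rho_{k+1}/\rho_k\to1$. Hence $m_k\to\infty$ along them, by (4.5). Then (4.4) gives $\rho_{k+1}^{\lambda'}E_{k+1}\le\rho_k^{\lambda'}E_k$, a contradiction. Thus $\lambda_k\to\lambda\in(0,\infty]$.

If $\lambda\notin\Lambda$, then (4.5) applies to all large $k$. By (4.3) and (4.4), $\sum|\log(\rho_{k+1}/\rho_k)|<\infty$. This contradicts $\rho_k\to\infty$, so $\lambda\in\Lambda$. Finally, $m_k\to\infty$ would imply $\lambda=\infty$ by (4.4).

(ii) Put $r=\rho_k$, with $k$ large. Let $j<k$ be the last index with $\rho_j\le r/2$. Let $k'\le k$ be the first index after $j$ with $\rho_{k'}\ge r$. Then $\rho_i\asymp r$ for $j\le i\le k'$. The Cauchy–Schwarz inequality gives

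$$r\lesssim\sum_{i=j}^{k'-1}\sigma_i\lesssim\sqrt{kr^pE_j}\lesssim\sqrt{kr^{p-\lambda'}}.\qquad□$$

Fix the exponent $\lambda$ of Lemma 4.3. Choose a rational $\omega\in(0,\lambda/4]$ such that $[\lambda-\omega,\lambda+\omega]\cap\Lambda=\{\lambda\}$. In case (A), put $Z=S[\lambda-\omega,\lambda+\omega]$. In case (B), let $Z$ be the subset of this set on which

$$|\beta-\hat\beta|\le\rho^{-\delta_0}\qquad\text{or}\qquad m\ge E^{-1/2}.\tag{4.6}$$

**Lemma 4.4.** *For a suitable rational $\delta_0>0$, we have $z_k\in Z$ for all large $k$.*

**Proof.** Only (4.6) needs proof. Lemma 4.3(ii), with $p=2$ and $\lambda'=\lambda/2$, gives $\rho_k\lesssim k^{2/\lambda}$. By (B), $|\beta_k-\hat\beta|\le\rho_k^{-\delta_0}$ for some $\delta_0>0$ and all large $k$. This handles iterations without backtracking.

Suppose that iteration $k$ rejects a trial point $\hat x$. Then $g(\hat x)\le q_1g_0$, where $q_1=\bar\beta^2(1+\alpha l)/(1-\epsilon)<1$. Nonexpansiveness of the proximal map gives $\|\hat x-x^+\|\le2\|d\|$. Hence

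$$(1-q_1)g_0\le\|y\|\,\|\hat x-x\|\lesssim\rho(\|d\|+\|d^+\|).$$

If $m<E^{-1/2}$, then (4.2) gives $g_0\asymp g_+$, and so $\|d\|\lesssim\sigma$. The last display then yields $g_+\lesssim\rho\sigma\le\sqrt E\,g_+$. This is impossible for large $k$. □

### 4.3. Descent in a moving frame

We subtract a radial motion from the velocity $d$. Its speed is

$$\tau=\begin{cases}\langle\nabla\psi(x),d\rangle/\rho(x)&\text{in case (A)},\\[2pt]\alpha\lambda g(x)(F(x)-c)/\rho(x)&\text{in case (B)}.\end{cases}$$

Define

$$e=d-\tau\frac{x}{\rho(x)},\qquad U=F(x)+\chi\frac{\|e\|^2}{g(x)},\qquad W=\rho(x)^\lambda(U-c).$$

These are functions of $(x,x^-)$. A subscript $+$ denotes their values at $(x^+,x)$. Put

$$T^2=g_+\Big(\frac{\|e\|^2}{g_0}+\frac{\|e_+\|^2}{g_+}\Big).$$

In case (A), $\tau^2/g_0+\tau_+^2/g_+\lesssim\Delta$ by (3.2). In case (B), (4.1) and (4.2) give

$$\frac{\tau^2}{g_0}+\frac{\tau_+^2}{g_+}\lesssim\frac{(g_0+g_+)E^2}{\rho^2}\lesssim\frac{1+mE}{m^2}\Delta\lesssim\Delta.\tag{4.7}$$

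Using $\beta^2g_0\le g_+$, we obtain in both cases

$$\beta|\tau|+|\tau_+|+T\lesssim\sigma,\qquad\beta\|e\|\le T,\qquad\|e_+\|\le T,\qquad|U-c-E|+|U_+-c-E|\lesssim\Delta.\tag{4.8}$$

Finally, put $\xi=(1-\hat\beta)\nabla\psi(x)+\alpha cy$. By (2.2), $(\Psi(x))'=\langle\xi,x'\rangle$ along semialgebraic curves of steps.

**Proposition 4.5.** *After decreasing $\bar E$, there is a rational $\delta_1\in(0,\lambda/4]$ such that every step in $Z$ satisfies*

$$W_+-W\le\rho^\lambda\Big(-\frac{\epsilon T^2}{4\alpha g_+}+\rho^{-\delta_1}\Delta\Big),\tag{4.9}$$

$$\operatorname{dist}\big(w-c\tau_+y/\rho,\ \mathbb R\xi\big)\le4T/\alpha+\rho^{-\delta_1}\sigma,\tag{4.10}$$

$$|\langle y,x\rangle-2g_0|\le\rho^{2-\delta_1}.\tag{4.11}$$

**Proof.** On $Z$ we have $\Delta>0$ and $E\le\rho^{-3\lambda/4}$. By Lemma 2.2(ii), it suffices to prove the inequalities along each terminal curve in $Z$, with $\rho^{-\delta_1}$ replaced by $o(1)$.

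Along such a curve $\rho\to\infty$, so we reparametrize it by $s=\rho$. Note that $\sigma=o(s)$. Either $m$ is bounded or $m\to\infty$. By (S2), the limits

$$\theta=\lim\frac xs,\qquad\xi_1=\lim\frac{\nabla\psi(x)}s,\qquad\xi_2=\lim\frac{\alpha\kappa y}s$$

exist. The first two are unchanged if $x$ is replaced by $u$ or $x^+$. Put $\bar\xi=\lim\xi/s=(1-\hat\beta)\xi_1+\xi_2$. Differentiating $\Psi(x(s))=s^2/2$ gives

$$\langle\bar\xi,\theta\rangle=1.\tag{4.12}$$

Similarly, if $g_0/s^2\to a_0$, then (S2) and (2.2) give $\langle y,x\rangle/s^2\to2a_0$. This proves (4.11).

*Step 1: comparison with nearby points of the curve.* Put

$$t_1=\tau_+,\qquad t_2=\tau_+-\beta\tau.$$

Both are $O(\sigma)$. Apply Lemma 3.1 with

$$\tilde x=x(s+t_1),\qquad\tilde y=y(s+t_1),\qquad\tilde u=u(s+t_2).$$

By (2.1),

$$x^+-\tilde x=e_++o(\sigma),\qquad\tilde x-\tilde u=-\beta e+o(\sigma),\qquad\tilde\xi=t_2\xi_1+t_1\xi_2+o(\sigma).\tag{4.13}$$

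Lemma 3.1 and (3.1) therefore yield

$$U_+-U\le\tilde\kappa-\kappa-\frac{\epsilon T^2}{4\alpha g_+}-\frac{\langle\tilde\xi,e_+\rangle}{\alpha g_+}+o(\Delta).\tag{4.14}$$

*Step 2: the change of radius.* For small $\bar E$ we have $c\le2\kappa$, so (3.3) gives $c(g_+-\eta)\lesssim\sigma^2$. Hence

$$\Psi(x^+)-\Psi(x)=\langle\xi,d^+\rangle+O(\sigma^2).$$

By (4.12),

$$\rho_+-\rho=\langle\bar\xi,d^+\rangle+o(\sigma)=\tau_++\langle\bar\xi,e_+\rangle+o(\sigma).$$

We also have $\sigma E/s=\Delta/m\lesssim\Delta$ and

$$s^{-\lambda}(W_+-W)=U_+-U+\big((\rho_+/\rho)^\lambda-1\big)(U_+-c).$$

Combining these facts with (4.8) and (4.14), we obtain

$$\begin{aligned}s^{-\lambda}(W_+-W)\le{}&-\frac{\epsilon T^2}{4\alpha g_+}+\Big[\tilde\kappa-\kappa+\frac{\lambda E\tau_+}s\Big]\\&+\Big[\frac{\lambda E}s\langle\bar\xi,e_+\rangle-\frac{\langle\tilde\xi,e_+\rangle}{\alpha g_+}\Big]+o(\Delta).\end{aligned}\tag{4.15}$$

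*Step 3: the first bracket is $o(\Delta)$.* By (S2) and (4.1), $\tilde\kappa-\kappa=O(\sigma E/s)$. If $m\to\infty$, both terms of the bracket are $O(\Delta/m)=o(\Delta)$.

If $m$ is bounded, Lemma 4.2 and the choice of $\omega$ give $\kappa-c\sim E\sim a_1s^{-\lambda}$ for some $a_1>0$. Then

$$\tilde\kappa-\kappa=-(\lambda+o(1))E\tau_+/s,$$

and the two terms cancel up to $o(\Delta)$.

*Step 4: the second bracket is $o(\Delta)$.* In case (A), $\xi_2=0$ and $\bar\xi=\xi_1$. Hence

$$\tilde\xi=t_2\bar\xi+o(\sigma),\qquad\tau_+=\langle\bar\xi,d^+\rangle+o(\sigma).$$

By (4.12), $\langle\bar\xi,e_+\rangle=o(\sigma)$. Both terms of the bracket are thus $o(\Delta)$.

In case (B), put $\bar t=\alpha\lambda g_+E/s=\alpha\lambda\sigma/m$. We claim that

$$\tilde\xi=\bar t\,\bar\xi+o(\sigma).$$

If $m\to\infty$, then $t_1$, $t_2$ and $\bar t$ are $o(\sigma)$ by (4.7), and the claim follows. If $m$ is bounded, then (4.6) gives $\beta\to\hat\beta$, while (4.1) and (4.2) give $\tau\sim\tau_+\sim\bar t$. Thus $t_1=\bar t+o(\sigma)$ and $t_2=(1-\hat\beta)\bar t+o(\sigma)$, and the claim follows from (4.13). By the choice of $\bar t$, the two terms of the bracket cancel up to $o(\Delta)$.

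This proves (4.9).

*Step 5: the component tangent to the level set of $\rho$.* By (2.1),

$$\alpha(w-c\tau_+y/s)=\nabla\psi(\tilde u)-\nabla\psi(x^+)-\tilde\xi+o(\sigma).$$

By (4.13), $\|\nabla\psi(\tilde u)-\nabla\psi(x^+)\|\le4T+o(\sigma)$. Step 4 shows in both cases that $\operatorname{dist}(\tilde\xi,\mathbb R\xi)=o(\sigma)$. This proves (4.10). □

We also need a Łojasiewicz inequality for $W$. Put

$$\mu=\frac{\rho^{\lambda+1}(T+\rho^{-\delta_1}\sigma)}{g_+}.$$

**Lemma 4.6.** *For every $a\in\mathbb R$ there are $\nu\in[3/4,1)$ and $\delta_2>0$ such that*

$$|W-a|^\nu\lesssim\mu+\rho^{-\delta_2}$$

*for all steps in $Z$ with $E$ and $|W-a|$ sufficiently small.*

The proof is in Appendix A.

### 4.4. The main theorem

**Theorem 4.7.** *Suppose that Assumption 1 holds, that $f,g,h$ are semialgebraic, and that (A) or (B) holds. Let $\{x^k\}$ be generated by PGSA_BE, and put $c=\lim F(x^k)$. Then exactly one of the following holds.*

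*(i) $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point of $F$.*

*(ii) $\|x^k\|\to\infty$ and, for some $k_0$,*

$$\sum_{k\ge k_0}\left\|\frac{x^{k+1}}{\|x^{k+1}\|}-\frac{x^k}{\|x^k\|}\right\|<\infty.$$

*In this case $x^k/\|x^k\|$ converges to a unit vector $\theta^\star$, and $\|x^k\|^\lambda(F(x^k)-c)$ has a positive finite limit for some rational $\lambda>0$.*

**Proof.** If there is an accumulation point, Theorem 4.1 gives (i). Assume therefore that $\|x^k\|\to\infty$. All indices below are large.

*Step 1: $W_k$ has a positive limit.* Take $\delta\in(0,\delta_1/2]$ and $\gamma=3\delta/(2\lambda)$. By (4.3) and Lemma 4.3,

$$E_k^\gamma-E_{k+1}^\gamma\ge\rho_k^{\lambda-3\delta/2+o(1)}\Delta_k\ge2\rho_k^{\lambda-2\delta}\Delta_k.$$

Together with (4.9), this gives

$$(W_k+E_k^\gamma)-(W_{k+1}+E_{k+1}^\gamma)\gtrsim\frac{\rho_k^\lambda\,(T_k^2+\rho_k^{-2\delta}\sigma_k^2)}{g(x^{k+1})}>0.\tag{4.16}$$

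Choose a subsequence on which $m_k$ is bounded. Along it $\Delta_k/E_k\to0$, so (4.8) gives $W_k\sim\rho_k^\lambda E_k>0$. Thus $W_k+E_k^\gamma$ decreases to some $a\ge0$. This number equals $\lim W_k$ and does not depend on $\delta$.

Along the same subsequence, $\mu_k\lesssim m_k\rho_k^\lambda E_k\lesssim W_k$ and $W_k=\rho_k^{o(1)}$. If $a=0$, Lemma 4.6 would give $W_k^\nu\lesssim W_k$ along it. This is impossible for positive numbers tending to zero. Hence $a>0$.

*Step 2: finite length of the directions.* Take $\nu,\delta_2$ from Lemma 4.6 for this $a$, and require also $\delta<\delta_2$. Put

$$H_k=W_k-a+E_k^\gamma>0,\qquad\tilde\mu_k=\frac{\rho_k^{\lambda+1}(T_k+\rho_k^{-\delta}\sigma_k)}{g(x^{k+1})}.$$

Then $\tilde\mu_k\ge\mu_k$ and

$$\tilde\mu_k\ge m_0\rho_k^{\lambda-\delta}E_k=\rho_k^{-\delta+o(1)}.$$

Since $\delta_2>\delta$ and $\gamma\lambda\nu\ge9\delta/8$, both $\rho_k^{-\delta_2}$ and $E_k^{\gamma\nu}$ are $\lesssim\tilde\mu_k$. Lemma 4.6 gives $H_k^\nu\lesssim\tilde\mu_k$. On the other hand, (4.16) gives $H_k-H_{k+1}\gtrsim\tilde\mu_kT_k/\rho_k$. Therefore

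$$H_k^{1-\nu}-H_{k+1}^{1-\nu}\ge(1-\nu)H_k^{-\nu}(H_k-H_{k+1})\gtrsim T_k/\rho_k,$$

and $\sum T_k/\rho_k<\infty$.

For each step we have $x=(1-\tau_+/\rho_+)x^+-e_+$, and the scalar factor is positive. Consequently,

$$\left\|\frac{x^+}{\|x^+\|}-\frac x{\|x\|}\right\|\le\frac{2\|e_+\|}{\|x\|}\lesssim\frac T\rho.$$

This proves finite length.

*Step 3: the objective gap.* The right side of (4.16) tends to zero. Hence $\rho_k^\lambda\|e_k\|^2/g(x^k)\to0$, and so $\rho_k^\lambda(F(x^k)-c)\to a$.

The function $\Psi$ is Lipschitz with constant $O(r)$ on the ball of radius $r\geq1$. Therefore

$$\Psi(x^k)-\Psi(\|x^k\|\theta^\star)=o(\|x^k\|^2).$$

By (S2), $\Psi(s\theta^\star)/s^2$ converges as $s\to\infty$. Thus $\rho_k/\|x^k\|$ converges, and its limit is positive by (4.1). This completes the proof. □

For a closed proper convex function $\phi$, let $\phi^\infty$ be its recession function. It is the support function of $\operatorname{dom}\phi^*$ [16, Theorem 13.3].

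**Corollary 4.8.** *Assume the hypotheses of Theorem 4.7 and that alternative (ii) occurs.*

*(i) If $g(x^k)\asymp\|x^k\|^p$, then*

$$\|x^k\|\asymp k^{1/(\lambda+2-p)},\qquad F(x^k)-c\asymp k^{-\lambda/(\lambda+2-p)}.$$

*(ii) If $h$ is convex and $g$ is globally Lipschitz, then*

$$N^\infty(\theta^\star)=c\,g^\infty(\theta^\star),\qquad0\in\partial N^\infty(\theta^\star)-c\,\partial g^\infty(\theta^\star).$$

**Proof.** (i) Necessarily $p\le2$. With $q_0=(1-\epsilon)/(1-\epsilon/2)<1$, (3.2) gives

$$E_{k+1}\le q_0E_k+(1-q_0)(F(x^k)-c).$$

Since $E_k\ge F(x^k)-c$ and $\rho_{k+1}/\rho_k\to1$, it follows that $E_k\asymp\rho_k^{-\lambda}$. Lemma 4.3(ii) gives the upper bound on $\rho_k$.

For the lower bound, put $\vartheta=(\lambda+2-p)/\lambda$. Then

$$\Delta_k=m_k^2g(x^{k+1})E_k^2/\rho_k^2\gtrsim E_k^{1+\vartheta}.$$

Hence $E_{k+1}^{-\vartheta}-E_k^{-\vartheta}\gtrsim1$, so $E_k\lesssim k^{-1/\vartheta}$. Both assertions follow.

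(ii) Suppose that $\zeta_j\in\partial\phi(X_j)$, $\zeta_j\to\zeta$, $\|X_j\|\to\infty$ and $X_j/\|X_j\|\to\theta^\star$. Since $\zeta_j\in\operatorname{dom}\phi^*$, we have $\langle\zeta,\cdot\rangle\le\phi^\infty$. The Fenchel inequality and the subgradient inequality give

$$\phi^\infty(\theta^\star)\le\liminf\phi(X_j)/\|X_j\|\le\langle\zeta,\theta^\star\rangle.$$

Thus $\zeta\in\partial\phi^\infty(\theta^\star)$ and $\phi^\infty(\theta^\star)=\langle\zeta,\theta^\star\rangle$.

Now take a subsequence on which $m_k$ is bounded and $y^{k+1}\to y^\star$. Along it, $\sigma_k=m_kg(x^{k+1})E_k/\rho_k\to0$, so $w_k\to0$. Apply the preceding observation to $y^{k+1}\in\partial g(x^k)$ and to $w_k+\kappa_ky^{k+1}\in\partial N(x^{k+1})$. □

## 5. Examples and sharpness

### 5.1. The sparse recovery models

Problem (1.2) satisfies Assumption 1 and (A). Its recession functions are $g^\infty=g$ and $N^\infty=\varsigma\|\cdot\|_1+\iota_{\ker A}$, where $\iota$ denotes an indicator function. Every PGSA_BE sequence therefore does one of two things:

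- It converges to a critical point.
- It escapes with $\|x^k\|\asymp k^{1/(\lambda+1)}$, and its direction converges to a critical point of $\min\{\varsigma\|\theta\|_1/g(\theta):A\theta=0,\ \theta\neq0\}$ with value $c$.

Escape does occur. Take $A=(0,1)$, $b=\varsigma=\alpha=L=1$ and $x^0=(1,0)$. Let $g$ be the Euclidean or the maximum norm. The point $(0,1)$ is a global minimizer, but the iterates are $x^k=(t_k,0)$ with

$$t_{k+1}=t_k+\beta_k(t_k-t_{k-1})+\frac1{2t_k}.$$

Backtracking never occurs, and $t_k\to\infty$.

### 5.2. Quadratic growth with slowly converging parameters

**Proposition 5.1.** *There are smooth semialgebraic data on $\mathbb R^2$ satisfying Assumption 1 with $g(x)=O(\|x\|^2)$, and admissible parameters $\beta_k\to2/3$, for which a PGSA_BE sequence tends to infinity and $x^k/\|x^k\|$ does not converge.*

**Proof.** For $M>1$, let

$$f=0,\qquad h=1+x_1^2+\tfrac12x_2^2,\qquad P=M+\tfrac32x_1^2+x_2^2,\qquad g=h(1-1/P).$$

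The substitution $x=\sqrt M\,X$ shows that $\nabla^2(h/P)=O(1/M)$ uniformly on $\mathbb R^2$. Fix $M$ so large that $g$ is convex. Assumption 1 holds, and $F=1+1/(P-1)$.

Take $L=2$, $\alpha=1/2$, $\bar\beta=3/4$, $\epsilon=1/4$ and $x^0=(1,1)$. Using $\nabla h-F\nabla g=g\nabla F$, the extrapolated step becomes

$$x_1^{k+1}-x_1^k=\tfrac32\omega_kx_1^k,\qquad x_2^{k+1}-x_2^k=\tfrac{\beta_k}2(x_2^k-x_2^{k-1})+\omega_kx_2^k,\tag{5.1}$$

where $\omega_k=g(x^k)/(P(x^k)-1)^2$. Both coordinates increase. Hence $g(x^k)$ increases and backtracking never occurs.

If the sequence were bounded, $\omega_k$ would be bounded below, contradicting (5.1). Thus $\|x^k\|\to\infty$ and $\omega_k\to0$. The ratios $r_k=(x_2^k-x_2^{k-1})/x_2^{k-1}$ satisfy $r_{k+1}\le r_k/2+\omega_k$, so $r_k\to0$. Moreover, $\sum\omega_k=\infty$. Otherwise $\sum r_k<\infty$ and both coordinates would be bounded.

Suppose that $\beta_k=\beta$ from some index on. Put $X_k=x_2^k-\frac\beta2x_2^{k-1}$. Then $X_k\sim(1-\beta/2)x_2^k$ and $X_{k+1}-X_k=\omega_kx_2^k$. Consequently,

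$$\log\frac{x_1^{k+1}}{X_{k+1}}-\log\frac{x_1^k}{X_k}=\Big(\frac32-\frac2{2-\beta}+o(1)\Big)\omega_k.$$

Thus $x_1^k/x_2^k\to\infty$ if $\beta<2/3$, and $x_1^k/x_2^k\to0$ if $\beta>2/3$.

Define the parameters in phases $j=1,2,\dots$. In phase $j$, use $\beta=2/3+(-1)^j/(j+12)$. Continue until $x_1^k/x_2^k>j$ if $j$ is odd, or until $x_1^k/x_2^k<1/j$ if $j$ is even. Every phase ends after finitely many iterations. The resulting parameters tend to $2/3$, and both coordinate vectors are accumulation points of $x^k/\|x^k\|$. □

### 5.3. Superquadratic growth without extrapolation

Gradient trajectories of singular metrics can spiral [10]. The next construction produces this behavior in the Hessian metric of a convex function.

**Proposition 5.2.** *For every $p>2$ there are semialgebraic data on $\mathbb R^2$ satisfying Assumption 1, with $h=0$ and $g(x)=O(\|x\|^p)$, for which a PGSA_BE sequence with $\beta_k\equiv0$ tends to infinity and $x^k/\|x^k\|$ does not converge.*

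**Proof.** *Step 1: the data.* Fix a rational $D\in(2,p]$. Let $\delta>0$ be a small rational with $2+2\delta<D$. Put

$$B=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad M=I+\delta B.$$

Since $B^2=B$, we have $s^M=s(I-B)+s^{1+\delta}B$ for $s>0$.

For small $\delta$, the matrix $M+M^\top$ is positive definite. Each $x\ne0$ therefore has a unique representation

$$x=s^Ma,\qquad s>0,\quad a=(\cos\phi,\sin\phi).$$

Both $s$ and $a$ are semialgebraic in $x$ and smooth in $(x,\delta)$. The formula for $s^{-M}$ shows that $s\lesssim\|x\|$ when $s\geq1$.

Define $f(x)=s^D$ and $f(0)=0$. At $\delta=0$ this is $\|x\|^D$. For small $\delta$, its Hessian is therefore positive definite on the unit circle. By the identity $f(s^Mx)=s^Df(x)$, it is positive definite off the origin. Since $f$ is continuous, it is convex.

Put

$$G(x)=\frac1s\Big(1+\frac{\delta\langle a,Ba\rangle}{2(D-1)}\Big),\qquad\tilde g=f(1-G).$$

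We have

$$s^{-D}(s^M)^\top\nabla^2\tilde g(s^Ma)\,s^M=\nabla^2f(a)-s^{-1}\nabla^2(fG)(a).$$

Thus $\tilde g$ has positive definite Hessian for $s\ge s_0$, for some $s_0$. Choose $C>0$ larger than $\tilde g$ on $\{s_0\le s\le s_0+1\}$. Set $g=\max(C,\tilde g)$ on $\{s\ge s_0\}$ and $g=C$ elsewhere.

The function $g$ is locally convex, hence convex. It is positive, semialgebraic and $O(\|x\|^D)$. Assumption 1 holds with $h=0$ and $L=1$. For large $s$, we have $F=1/(1-G)$.

*Step 2: one iteration.* Take $\alpha=1$ and $\beta_k\equiv0$. For large $s$, the iteration is

$$x^+-x+\nabla f(x^+)-\nabla f(x)=-\frac{f(x)\nabla G(x)}{1-G(x)}.$$

Write $x=s^Ma$ and $x^+=s^M(a+Y)$. Multiplication by $s^{-D}(s^M)^\top$ gives

$$s^{-D}(s^M)^\top s^MY+\nabla f(a+Y)-\nabla f(a)=-\frac{\nabla G(a)}{s-G(a)}.$$

The left side is monotone in $Y$ and uniformly strongly monotone near $0$. Hence $Y=O(1/s)$. The matrix in the first term tends to zero, because $2+2\delta<D$. Thus, uniformly in $a$,

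$$Y=\frac{X(a)+o(1)}s,\qquad X(a)=-H^{-1}\nabla G(a),\qquad H=\nabla^2f(a).$$

Let $a'=(-\sin\phi,\cos\phi)$. The vectors $Ma$ and $a'$ are the coordinate vectors of $(\log s,\phi)$ at $a$. Writing $X=X_1Ma+X_2a'$, we obtain

$$\log s^+-\log s=\frac{X_1+o(1)}s,\qquad\phi^+-\phi=\frac{X_2+o(1)}s.\tag{5.2}$$

*Step 3: both coefficients are positive.* Differentiating $\langle\nabla f(x),Mx\rangle=Df(x)$ gives $HMa=(DI-M^\top)\nabla f(a)$. Also $\langle\nabla f(a),a'\rangle=0$ and $\nabla f(a)=Da+O(\delta)$. Consequently, uniformly in $\phi$,

$$\begin{gathered}\langle HMa,Ma\rangle=D(D-1)+O(\delta),\qquad\langle Ha',a'\rangle=D+O(\delta),\\\langle HMa,a'\rangle=-\delta D\langle a,Ba'\rangle+O(\delta^2).\end{gathered}$$

Since $\frac12\frac d{d\phi}\langle a,Ba\rangle=\langle a,Ba'\rangle-\frac12$, we also have

$$-\langle\nabla G(a),Ma\rangle=1+O(\delta),\qquad-\langle\nabla G(a),a'\rangle=\frac{\delta\,(\frac12-\langle a,Ba'\rangle)}{D-1}.$$

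Pairing $HX=-\nabla G(a)$ with $Ma$ and $a'$ and solving gives

$$X_1=\frac1{D(D-1)}+O(\delta),\qquad X_2=\frac\delta{2D(D-1)}+O(\delta^2).$$

Fix $\delta$ so small that both are positive on the whole circle.

Start with $s$ sufficiently large. By (5.2), $s_{k+1}-s_k\asymp1$ and $\phi_{k+1}-\phi_k\asymp1/s_k$. Hence $\|x^k\|\to\infty$, and $\phi_k\to\infty$ with increments tending to zero. In particular, $\sin\phi_k$ accumulates at both $1$ and $-1$. Since

$$x^k=s_k^{1+\delta}\sin\phi_k\,(1,1)+O(s_k),$$

both vectors $\pm(1,1)/\sqrt2$ are accumulation points of the directions. □

## 6. Conclusion

For semialgebraic data satisfying Assumption 1 and (A) or (B), every PGSA_BE sequence converges either to a critical point or in direction at infinity. Level boundedness, calmness and Lipschitz continuity of $f$ are unnecessary. Quadratic growth of the denominator is the threshold for convergence in direction, and at that threshold the extrapolation parameters matter.

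Our analysis at infinity uses semialgebraicity, whereas Theorem 4.1 needs only the KL property. We have not decided whether the directions converge for periodic, nonconstant extrapolation parameters when $g$ has quadratic growth.

## Appendix A. Proof of Lemma 4.6

All $O$-terms in this proof are uniform over the steps considered. The assertion is immediate when $\mu>1$, so we work on $Z'=\{z\in Z:\mu\le1\}$. On this set,

$$\rho\sigma/g_+\le\rho^{\delta_1-\lambda},\qquad\Delta\lesssim\rho^{2\delta_1-2\lambda},\qquad\rho\Delta\le\rho^{-\delta_1}\sigma.\tag{A.1}$$

After decreasing $\bar E$, (4.2) gives $\eta\asymp g_+$. Hence $\hat F-\kappa=O(\Delta)$ and $\hat F-c=O(E)$. The function $\Gamma=\rho^\lambda(\hat F-c)$ satisfies

$$|\Gamma-W|\lesssim\rho^\lambda\Delta\lesssim\rho^{-\lambda/2}.\tag{A.2}$$

Since $E\le\rho^{-3\lambda/4}$, we also have $E\le\rho^{-\delta_1}$ and $\sigma\lesssim\rho^{1-\delta_1}$.

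Put $J=\langle y,x\rangle-2g_0$. By (4.11), the semialgebraic map

$$\zeta=\big(x/\rho,\ y/\rho,\ d^+/\rho^{1-\delta_1},\ J/\rho^{2-\delta_1}\big)$$

is bounded on $Z'$.

*Step 1: variation on a level set of $\rho$.* Consider a semialgebraic curve in $Z'$ on which $\rho\equiv r$. By (2.2), off finitely many points,

$$\langle\xi,x'\rangle=0,\qquad\langle y',x\rangle=\langle y,x'\rangle+J'.$$

Moreover, $d^+=\tau_+x/r+O(T+\sigma^2/r)$. Substituting in (3.5), we get

$$\begin{aligned}\eta\hat F'={}&\langle w-c\tau_+y/r,x'\rangle+\langle w,(d^+)'\rangle-c\tau_+J'/r\\&+O\big(r\Delta\|(x^+)'\|+(T+E\sigma+\sigma^2/r)\|y'\|\big).\end{aligned}$$

By (4.10), (A.1) and the definition of $\zeta$, every term on the right is $O\big(r(T+r^{-\delta_1}\sigma)\|\zeta'\|\big)$. Thus

$$|\Gamma'|\lesssim\mu\|\zeta'\|,\tag{A.3}$$

with a constant independent of $r$ and of the curve.

*Step 2: a uniform integral bound.* Define

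$$\phi(t,r)=\inf\big(\{1\}\cup\{\mu(z):z\in Z',\ \rho=r,\ \Gamma=t\}\big).$$

This function is semialgebraic. It is positive, since $\mu\ge m_0\rho^{-\delta_1-\omega}$ on $Z$.

Where $\phi(t,r)<1$, select semialgebraically a step $z(t,r)\in Z'$ with $\rho=r$, $\Gamma=t$ and $\mu\le2\phi(t,r)$. For fixed $r$, (A.3) gives

$$1/\phi(t,r)\lesssim\|\partial_t\zeta(z(t,r))\|$$

at all but finitely many such $t$. By (S3) and boundedness of $\zeta$, the integral of the right side is bounded independently of $r$. Consequently,

$$\sup_r\int_{a-1}^{a+1}\frac{dt}{\phi(t,r)}<\infty.$$

*Step 3: passage to infinity.* The limit $\phi_\infty(t)=\lim_{r\to\infty}\phi(t,r)$ exists and is semialgebraic. By Fatou's lemma, $1/\phi_\infty$ is integrable near $a$. Applying (S2) on each side of $a$, we find a rational $\nu\in[3/4,1)$ such that

$$\phi_\infty(t)>|t-a|^\nu\qquad\text{for small }|t-a|>0.$$

For such $t$, the function

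$$r(t)=\inf\{r_1\ge1:\ \phi(t,r)\ge|t-a|^\nu\text{ for all }r>r_1\}$$

is finite and semialgebraic. By (S2), $r(t)\le|t-a|^{-M}$ near $a$, for some $M>0$.

Thus every step in $Z'$ with $|\Gamma-a|$ small satisfies

$$|\Gamma-a|\le\rho^{-1/M}\qquad\text{or}\qquad|\Gamma-a|^\nu\le\mu.$$

Together with (A.2), this proves the lemma with $\delta_2=\nu\min\{1/M,\lambda/2\}$. □
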